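\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vct}[1]{\bm{#1}}

\title{A short proof of the Krahmer--Ward theorem on\\ linear dimensionality reduction in L1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krahmer and Ward showed that an $m\times n$ matrix with $m/s$ randomly placed Gaussian entries in each column maps the block norm $\|\cdot\|_{1,2,s}$ of a fixed vector to the $\ell_1$ norm of its image, up to scaling and with high probability, within factors $.63-\varepsilon$ and $1.63+\varepsilon$. We give a short, self-contained proof. Conditioning on a random partition of each column turns the image into a sum of independent vectors and leaves the law of every row unchanged. One martingale estimate and a computation on a single row then suffice. The argument improves the two constants to $(2-1/s)^{-1/2}$ and $(2-1/s)^{1/2}$, and it removes the ambient dimension from the failure probability.
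\end{abstract}

\section{Introduction}

By the Johnson--Lindenstrauss lemma \cite{JL}, a random linear map into $\mathcal{O}(\log K)$ dimensions nearly preserves the Euclidean distances among $K$ given points. There is no such statement for $\ell_1$ distances \cite{CS}. On the other hand, sparse binary matrices with $\mathcal{O}(s\log n)$ rows can preserve the $\ell_1$ norms of $s$-sparse vectors in $\R^n$ \cite{BGIKS}. Krahmer and Ward \cite{KW} connected these facts through one family of norms and one family of random matrices.

To define the norms, fix $s\in[n]$ and list the indices of $\vct x\in\R^n$ in order of decreasing $|x_k|$. Cut the list into consecutive blocks $S_1,S_2,\dots$ of length $s$, the last possibly shorter, and put
\[
\|\vct x\|_{1,2,s}=\Big(\sum_{\ell}\|\vct x_{S_\ell}\|_1^2\Big)^{1/2}.
\]
To define the matrices, let $m=ds$ with $d\in\mathbb N$. Let $A_s\in\{0,1\}^{m\times n}$ have independent columns, each the indicator of a uniformly random $d$-element subset of $[m]$. Let $G=(g_{j,k})$ be an independent $m\times n$ matrix of i.i.d.\ standard Gaussians. With $\circ$ denoting the entrywise product, set
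\[
\Phi_s=A_s\circ G,\qquad \Psi_s=\frac{1}{\beta_0 d}\,\Phi_s,\qquad \beta_0=\sqrt{2/\pi}.
\]
The main theorem of their paper reads as follows.

\begin{prop}[From {\cite[Theorem 2]{KW}}]\label{prop:KW}
Fix $\varepsilon>0$ and $\vct x\in\R^n\setminus\{0\}$. The inequalities
\[
(.63-\varepsilon)\|\vct x\|_{1,2,s}\le\|\Psi_s\vct x\|_1\le(1.63+\varepsilon)\|\vct x\|_{1,2,s}
\]
hold with probability greater than
\[
1-4n\exp\Big(-\frac{\varepsilon^2m}{8}\Big)
-2\exp\Big(-\frac{\varepsilon^2\beta_0^2m}{8s}\cdot\frac{\|\vct x\|_{1,2,s}^2}{\|\vct x\|_2^2}\Big).
\]
\end{prop}

The only earlier proof we know of is the original one. It treats $G$ by a concentration inequality for half-normal variables. It then bounds the conditional mean given $A_s$ from above using a norm inequality of Cai, Wang and Xu, and from below using a balls-into-bins analysis. That last part involves an occupancy tail bound, a comparison of sampling with and without replacement, a weighted count of collisions, and union bounds over rounds and blocks.

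\subsection{Contribution of this work}

We give a proof in which the positions and the values of the nonzero entries are handled together. It needs no occupancy or collision estimates and quotes nothing beyond the inequalities of Cauchy--Schwarz, Jensen and Markov and the rearrangement inequality. It also yields a stronger statement. Write
\[
\kappa_s=\sqrt{2-1/s}.
\]

\begin{theorem}\label{main}
Fix $n,d\in\mathbb N$ and $s\in[n]$, and let $m=ds$. For every $\varepsilon>0$ and $\vct x\in\R^n\setminus\{0\}$, the inequalities
\begin{equation}\label{eq:main}
(\kappa_s^{-1}-\varepsilon)\|\vct x\|_{1,2,s}\le\|\Psi_s\vct x\|_1\le(\kappa_s+\varepsilon)\|\vct x\|_{1,2,s}
\end{equation}
hold with probability at least
\[
1-2\exp\Big(-\frac{\varepsilon^2\beta_0^2m}{4s}\cdot\frac{\|\vct x\|_{1,2,s}^2}{\|\vct x\|_2^2}\Big).
\]
\end{theorem}

\noindent We record three consequences.
\begin{enumerate}
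\item Since $\kappa_s^{-1}>.70$ and $\kappa_s<1.42$, and since the bound on the failure probability is strictly smaller, Theorem \ref{main} implies Proposition \ref{prop:KW} for all values of the parameters.
\item For $s=1$ we have $\kappa_s=1$. The theorem then gives the Gaussian embedding of $\ell_2$ into $\ell_1$ with its usual factors $1\pm\varepsilon$.
\item Take $\varepsilon=1/5$ and use $\|\vct x\|_{1,2,s}\ge\|\vct x\|_2$. If $m\ge160\,s\log(2K/\xi)$, then with probability at least $1-\xi$ the bounds $\frac12\|\vct x\|_{1,2,s}\le\|\Psi_s\vct x\|_1\le2\|\vct x\|_{1,2,s}$ hold for $K$ given vectors at once, however large $n$ is.
\end{enumerate}

\begin{remark}\label{rem:norm}
The statement in the arXiv version of \cite{KW}, whose numbering we follow, has the scalar $\beta_0/d$ in the definition of $\Psi_s$. The proof there uses $1/(\beta_0d)$, as we do. The former is a misprint; see Section \ref{sec:disc}.
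\end{remark}

\subsection{Outline of the proof of Theorem \ref{main}}

A row of $A_s$ is distributed as a vector $\vct\delta\in\{0,1\}^n$ with independent coordinates of mean $1/s$. We show that $\|\Psi_s\vct x\|_1$ concentrates around
\[
M_s(\vct x)=s\,\E\|\vct\delta\circ\vct x\|_2 .
\]
Subsection \ref{sec:conc} proves a tail bound for the norm of a sum of independent vectors. This is a standard kind of estimate: we use Yurinskii's martingale \cite{Yur} and a comparison with $\cosh$ like the one in Kontorovich's extension of the bounded differences inequality \cite{Kon}.

Subsection \ref{sec:ana} shows that $M_s(\vct x)$ is within a factor $\kappa_s$ of $\|\vct x\|_{1,2,s}$. Up to unspecified constants, expectations of this type are described by the Johnson--Schechtman inequalities \cite{JS}. Our upper bound adapts the duality argument by which Montgomery-Smith \cite{MS} compared a partition norm with the $K$-functional within a factor $\sqrt2$. It also uses the comparison of consecutive blocks familiar from compressed sensing \cite{CRT}. In the lower bound, the passage from one block to all blocks by the triangle inequality is as in \cite{KW}, and so is the computation of the Gaussian mean in Section \ref{sec:proof}.

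The step that shortens the proof is in Subsection \ref{sec:comb}. The $d$ nonzero positions in a column are dependent. However, they can be generated by splitting $[m]$ at random into $d$ cells of size $s$ and picking one position from each cell. Given the cells, the picks are independent, and each row still has the law of $\vct\delta$. So the conditional mean of $\|\Psi_s\vct x\|_1$ does not depend on the cells, and the conditioning costs nothing. Picking one position per cell, with the same fixed cells in all columns, is the block construction of Kane and Nelson \cite{KN}. Here the cells are drawn afresh for each column, which reproduces the law of $A_s$ exactly.

\subsection{Notation}

We put $[n]=\{1,\dots,n\}$ and write $\vct x_S$ for the restriction of $\vct x$ to $S\subset[n]$. The standard basis of $\R^m$ is $\vct e_1,\dots,\vct e_m$. The letter $g$ stands for a standard Gaussian variable, so that $\E|g|=\beta_0$ and $\E\cosh(\lambda g)=e^{\lambda^2/2}$.

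\section{Proof ingredients}

The three subsections below are independent of one another.

\subsection{Concentration lemma}\label{sec:conc}

\begin{lemma}\label{lem:conc}
Let $\vct X_1,\dots,\vct X_r$ be independent random vectors in $\R^m$ such that $\|\vct X_i\|_1$ is distributed as $|c_ig|$, where $v=\sum_ic_i^2>0$. Then $Z=\|\sum_i\vct X_i\|_1$ satisfies
\[
\P\big(|Z-\E Z|\ge t\big)\le2\exp\Big(-\frac{t^2}{4v}\Big)\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote expectation given $\vct X_1,\dots,\vct X_i$. Put $Z_i=\|\sum_{h\ne i}\vct X_h\|_1$ and $W_i=\E_i(Z-Z_i)$. The triangle inequality gives $|W_i|\le\|\vct X_i\|_1$. Independence gives $\E_iZ_i=\E_{i-1}Z_i$, so
\[
D_i:=\E_iZ-\E_{i-1}Z=W_i-\E_{i-1}W_i .
\]
For $\lambda\in\R$, Jensen's inequality and $ab\le(\frac{a+b}{2})^2$ yield
\[
\E_{i-1}e^{\lambda D_i}
\le\E_{i-1}e^{\lambda W_i}\cdot\E_{i-1}e^{-\lambda W_i}
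\le\big(\E_{i-1}\cosh(\lambda W_i)\big)^2
\le\big(\E\cosh(\lambda c_ig)\big)^2=e^{\lambda^2c_i^2}.
\]
Since $Z-\E Z=\sum_iD_i$, applying this for $i=r,\dots,1$ gives $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2v}$. Now use Markov's inequality with $\lambda=\pm t/(2v)$.
\end{proof}

\subsection{Analytic ingredients}\label{sec:ana}

\begin{prop}\label{prop:mean}
Every $\vct x\in\R^n$ satisfies
\[
\kappa_s^{-1}\|\vct x\|_{1,2,s}\le M_s(\vct x)\le\kappa_s\|\vct x\|_{1,2,s}.
\]
\end{prop}

\begin{proof}
Neither quantity changes under permutations or sign changes of the coordinates. So we may assume $x_1\ge\dots\ge x_n\ge0$, with $S_1=\{1,\dots,s\}$, $S_2=\{s+1,\dots,2s\}\cap[n]$, and so on.

\medskip\noindent\emph{Lower bound.}
For $k$ in a block $S$, let $B_k=\sum_{i\in S\setminus\{k\}}\delta_i$. If $\delta_k=1$, then $1+B_k$ is the number of ones in $\vct\delta_S$. Hence, by Cauchy--Schwarz,
\[
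\|(\vct\delta\circ\vct x)_S\|_2\ge\sum_{k\in S}\frac{\delta_kx_k}{\sqrt{1+B_k}}.
\]
The variable $B_k$ is independent of $\delta_k$, and $\E(1+B_k)\le\kappa_s^2$. By Jensen's inequality,
\begin{equation}\label{eq:block}
s\,\E\|(\vct\delta\circ\vct x)_S\|_2\ge\sum_{k\in S}x_k\,\E\big[(1+B_k)^{-1/2}\big]\ge\kappa_s^{-1}\|\vct x_S\|_1 .
\end{equation}
If $\vct V$ is the vector with coordinates $V_\ell=\|(\vct\delta\circ\vct x)_{S_\ell}\|_2$, it follows that
\[
M_s(\vct x)=s\,\E\|\vct V\|_2\ge\|s\,\E\vct V\|_2\ge\kappa_s^{-1}\|\vct x\|_{1,2,s}.
\]

\noindent\emph{Upper bound.}
Let $\vct u=(\vct\delta\circ\vct x)/\|\vct\delta\circ\vct x\|_2$, with $\vct u=0$ if $\vct\delta\circ\vct x=0$. Then $M_s(\vct x)=\langle\vct x,\vct y\rangle$ for $\vct y=s\,\E\vct u$. Since $0\le u_k\le\delta_k$, we have
\[
0\le y_k\le1\qquad\text{and}\qquad
\|\vct y\|_2^2=s^2\sum_k\big(\E[\delta_ku_k]\big)^2\le s\sum_k\E u_k^2\le s,
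\]
by Cauchy--Schwarz. Let $\vct z$ be the decreasing rearrangement of $\vct y$. Then
\[
M_s(\vct x)\le\langle\vct x,\vct z\rangle
\le\sum_\ell\|\vct x_{S_\ell}\|_1\,z_{(\ell-1)s+1}
\le\|\vct x\|_{1,2,s}\,\big(z_1^2+z_{s+1}^2+z_{2s+1}^2+\cdots\big)^{1/2}.
\]
For $\ell\ge1$, the term $z_{\ell s+1}^2$ is at most the average of $z_{(\ell-1)s+2}^2,\dots,z_{\ell s+1}^2$. The sum in parentheses is therefore at most $z_1^2+(s-z_1^2)/s\le2-1/s$.
\end{proof}

\subsection{Combinatorial ingredients}\label{sec:comb}

For each column $k$, independently, choose a uniformly random ordered partition $(P_{k,1},\dots,P_{k,d})$ of $[m]$ into cells of size $s$. Call this family of partitions $\mathcal P$. Given $\mathcal P$, pick independent uniform elements $J(k,i)\in P_{k,i}$. Let $A$ be the binary matrix whose ones are in the positions $(J(k,i),k)$. All these choices are independent of $G$.

\begin{lemma}\label{lem:cells}
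The matrix $A$ has the same law as $A_s$. Conditionally on any value of $\mathcal P$,
\begin{enumerate}
\item[(i)] each row of $A$ has the law of $\vct\delta$;
\item[(ii)] for fixed $\vct x$, the vector $(A\circ G)\vct x$ is a sum of independent vectors $\vct X_{k,i}$, $(k,i)\in[n]\times[d]$, with $\|\vct X_{k,i}\|_1$ distributed as $|x_kg|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The columns of $A$ are independent. The support of each is a $d$-element set whose law is invariant under permutations of $[m]$, and hence uniform. This proves the first claim.

Now fix $\mathcal P$. In each column, a row index $j$ lies in exactly one cell and is picked with probability $1/s$, independently of the other columns. This is (i). For (ii), take $\vct X_{k,i}=x_k\,g_{J(k,i),k}\,\vct e_{J(k,i)}$. This vector depends only on $J(k,i)$ and on the entries of $G$ in $P_{k,i}\times\{k\}$. These sets of entries are disjoint, so the vectors are independent. Finally, $g_{J(k,i),k}$ is standard Gaussian because $J(k,i)$ is independent of $G$.
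\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Realize $A_s$ as in Lemma \ref{lem:cells}. Given $\mathcal P$ and $A_s$, the $j$th coordinate of $\Phi_s\vct x$ is a centered Gaussian with standard deviation $\|\vct a_j\circ\vct x\|_2$, where $\vct a_j$ is the $j$th row of $A_s$. By part (i) of the lemma,
\[
\E\big[\|\Phi_s\vct x\|_1\,\big|\,\mathcal P\big]=m\beta_0\,\E\|\vct\delta\circ\vct x\|_2=\beta_0d\,M_s(\vct x)
\]
for every value of $\mathcal P$. By part (ii), Lemma \ref{lem:conc} applies conditionally on $\mathcal P$, with $v=d\|\vct x\|_2^2$. Take $t=\varepsilon\beta_0d\|\vct x\|_{1,2,s}$ and average over $\mathcal P$ to obtain
\begin{equation}\label{eq:conc}
\P\Big(\big|\|\Psi_s\vct x\|_1-M_s(\vct x)\big|\ge\varepsilon\|\vct x\|_{1,2,s}\Big)
\le2\exp\Big(-\frac{\varepsilon^2\beta_0^2d}{4}\cdot\frac{\|\vct x\|_{1,2,s}^2}{\|\vct x\|_2^2}\Big).
\end{equation}
Outside this event, Proposition \ref{prop:mean} gives \eqref{eq:main}. Since $d=m/s$, the theorem is proved. \qed

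\section{Discussion}\label{sec:disc}

By \eqref{eq:conc}, $\|\Psi_s\vct x\|_1$ converges in probability to $M_s(\vct x)$ as $d\to\infty$. The best constants in Theorem \ref{main} are therefore the best constants in Proposition \ref{prop:mean}.

No upper constant below $\sqrt2$ works for all $s$ and $n$. This is shown by the example of \cite[Proposition 15]{KW}, namely $\vct x=(1,(ns)^{-1/2},\dots,(ns)^{-1/2})\in\R^{n+1}$. As $n\to\infty$ with $s$ fixed, $\|\vct x\|_{1,2,s}\to\sqrt2$, while the law of large numbers gives $M_s(\vct x)\to\sqrt{1+s^{-2}}+1-1/s$. The latter limit tends to $2$ as $s\to\infty$.

The best lower constant can be read off from the proof. If the second inequality in \eqref{eq:block} is omitted, $\kappa_s^{-1}$ may be replaced by $\gamma_s=\E[(1+B)^{-1/2}]$, where $B$ is binomial with parameters $s-1$ and $1/s$. (A short last block only makes $B_k$ smaller.) All remaining steps are equalities for the indicator vector of $s$ coordinates, so $\gamma_s$ is optimal. As $s\to\infty$, $B$ converges in law to a Poisson variable of mean one, and $\gamma_s\to0.773\ldots$

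The same convergence explains Remark \ref{rem:norm}. For $n=s=2$ and $\vct x=(1,1)$ we have $M_2(\vct x)/\|\vct x\|_{1,2,2}=(2+\sqrt2)/4$. With the scalar $\beta_0/d$, the limiting ratio would be $2/\pi$ times this number, which is less than $.55$ and so violates the lower bound $.63-\varepsilon$ for small $\varepsilon$.

Finally, avoiding the balls-into-bins step also avoids a gap in it. Proposition 12 of \cite{KW} asserts that a fixed $s$-sparse vector $\vct z$ satisfies
\[
\sum_{j=1}^m\|\vct a_j\circ\vct z\|_2\ge d(1-e^{-1}-\varepsilon)\|\vct z\|_1
\]
except with probability at most $2s\exp(-\varepsilon^2m/2)$. Take $d=1$ and $\varepsilon=.1$, and let $\vct z$ be the indicator of four coordinates. With probability $s^{-3}$ the four corresponding columns have their ones in the same row. The left side is then $2$, and the right side exceeds $2.1$. Since $s^{-3}>2s\exp(-s/200)$ for large $s$, that probability bound cannot hold as stated. Theorem \ref{main} shows that the main result of \cite{KW} is nevertheless true, even without the term $4n\exp(-\varepsilon^2m/8)$ that this step contributes.

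\end{document}
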